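# The Price of Procrastination in the N-party BAR Transfer Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In N-party BAR Transfer (NBART), $n$ producers send a long value to $m$ consumers and are rewarded by a trusted observer. Up to $f$ producers and $g$ consumers are Byzantine, and the rest may be selfish. The known asynchronous algorithm has an overhead of at least $n/(n-f)$ bits per bit delivered. We ask whether this redundancy is necessary. Under the promptness principle, by which indifferent players do not delay, it is not: for $m\ge g+2$, overhead $1$ is attained in a Nash equilibrium of risk-averse players. If instead no player may gain by being late, and rewards are fixed, the optimal overhead is exactly $n/(n-f)$ when consumers do not relay data, and $1/(1-\min\{f/n,g/m\})\pm O(m^{-1/2})$ when they may. Paying per block removes the redundancy if players act alone. Without relays, no bounded reward rule reduces it if one producer and $m-g$ consumers may pool their utilities and communicate at a discount. The lower bounds allow any number of rounds, and assume that neither the observer nor the timing of messages carries the value.

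## 1 Introduction

Volunteer computing relies on machines whose owners pay for their own bandwidth. The BAR model [1] describes such systems by allowing processes to be Byzantine, Altruistic or Rational. NBART [2] is the task, in this model, of moving a value held by $n$ producers to $m$ consumers, when up to $f$ producers and $g$ consumers are Byzantine.

Vilaça, Denysyuk and Rodrigues [3] solved NBART in asynchronous systems using erasure codes. With its best parameters, their algorithm sends each consumer $n/(n-f)$ times the length of the value, which approaches two copies at maximum resilience. This looks like a defect that feedback should cure, since a consumer could request small blocks until it has enough.

Feedback, however, shifts work from slow producers to fast ones. A slow producer must still be rewarded, and nobody can tell whether it chose to be slow. The usual analysis does not register this temptation. Delay leaves a player's worst-case utility unchanged, and the *promptness principle* [1,3] then assumes that the player does not delay.

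This paper asks how much bandwidth that assumption is worth. We determine the overhead of NBART when lateness must actually be unprofitable. We also examine whether relays or more flexible rewards can reduce it.

**Related Work.** Aiyer et al. [1] introduced the promptness principle, together with the technique of balancing costs so that no permitted behaviour is cheaper than another. Our lower bounds measure how much balancing NBART needs. Risk-averse utilities come from [4]. Wong et al. [5] showed the limits of equilibria that are free of regret about failures. Our requirement concerns only regret about timing, in executions without failures.

The redundancy of coded dissemination has been studied for obedient processes. Locher [6] proved an asymptotic overhead of at least $3/2$ for a class of three-round reliable broadcast algorithms. Mizrahi and Wattenhofer [7] proved lower bounds for asynchronous algorithms that stop sending once they output. They also showed that, without this restriction, pulling coded fragments on demand brings the overhead arbitrarily close to $1$. Our first algorithm uses this pulling idea, and our second uses the echoing of coded fragments from Cachin and Tessaro [8]. Our lower bounds restrict neither rounds nor termination, because they derive from incentives.

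Strategic delay also appears in blockchain timing games [9,10] and in threshold team production [11]. There, delay has an external value, and the aim is to offset it through rewards tied to measured time or deadlines. Here, delay saves work and there are no deadlines. Deriving monotone workloads from incentives is familiar from truthful scheduling [12], and we follow [13] in using Ramsey's theorem to obtain order invariance.

**Contributions.** To our knowledge, the only previous lower bound for NBART is one copy of the value per consumer. Call an algorithm *procrastination-proof* if no player gains by opening its links late, and *direct* if consumers do not relay data. In the model of Section 2, and for long values, we prove the following.

- Under the promptness principle, and for $m\ge g+2$, overhead $1$ is attained in a Nash equilibrium with fixed rewards. The observer forwards short requests (Theorem 7).
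- For direct procrastination-proof algorithms with fixed rewards, the optimal overhead is exactly $n/(n-f)$, the figure achieved in [3]. We obtain the whole trade-off between overhead and the gain from delay (Theorem 11).
- With relays and fixed rewards, the optimum is $1/(1-\min\{f/n,g/m\})\pm O(m^{-1/2})$. Thus the more reliable of the two groups sets the price (Theorem 13).
- Payment per block gives overhead $1$ with no individual gain from delay (Proposition 8). However, suppose that one producer and up to $y\le m-g$ consumers, with $y\geq1$, may pool their utilities and communicate at a discount. Then direct procrastination-proof algorithms need overhead $1+\frac{g+y}{m}\cdot\frac{f}{n-f}$ under every bounded reward rule (Theorem 14).

**Paper Organisation.** Section 2 gives the model. Section 3 presents two algorithms and establishes their correctness and cost. Section 4 analyses their incentives and proves the lower bounds.

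## 2 System Model

There is a set $\mathcal P$ of $n$ producers, a set $\mathcal C$ of $m$ consumers, and a trusted observer TO. Producers and consumers are the *players*. All processes are connected by reliable, authenticated, asynchronous channels. We assume $f\ge1$, $n\ge 2f+1$ and $m\ge g+1$, and write
$$u=\frac{f}{n-f}<1,\qquad\text{so that}\qquad 1+u=\frac{n}{n-f}.$$

### 2.1 NBART Problem

All non-Byzantine producers produce the same value $v\in\{0,1\}^L$. The seven properties of [3] can be grouped into two:

- **Consumption.** Every non-Byzantine consumer eventually consumes $v$, and consumes only once.
- **Certification.** TO eventually certifies evidence under which *hasProd* holds for every non-Byzantine producer and *hasAck* holds for every non-Byzantine consumer.

As in [3], TO learns whether a consumer has consumed $v$.

The *bit complexity* $T$ is the supremum, over executions, of the number of bits sent by non-Byzantine processes. The *overhead* is $\limsup_{L\to\infty}T/(mL)$. In asymptotic statements about $L$, the numbers $n,m,f,g$ and the hash length are fixed.

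We adopt three conventions.

1. Keys and coins form a *seed*, drawn from a finite set independently of $v$. Given the seed, processes are deterministic. Consumption must hold for every seed when faulty processes merely drop messages.
2. Messages are self-delimiting and name their sender. The value consumed is determined by the seed and the sequence of messages received. Timers are allowed, but cannot encode data.
3. TO sends $o(L)$ bits.

An algorithm is *direct* if, in addition, consumers send only $o(L)$ bits to one another. Our algorithms treat hashes as collision-free, as does [3].

## 3 Asynchronous NBART with Less Redundancy

### 3.1 Overview of the Algorithms

Algorithm 1 is direct and has integer parameters $1\le s\le r\le\lceil\sqrt L\rceil$. Each producer owns $r$ blocks. It sends $s$ of them unasked, and the others one at a time on request. Requests pass through TO, which prevents Byzantine consumers from asking for too much. For $s=r$ there are no requests, and data flows as in [3].

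In Algorithm 2, the producers deliver one coded piece of the value to each consumer. The consumers then exchange their pieces.

### 3.2 Algorithms in Depth

For Algorithm 1, let $K=r(n-f)$ and $Q=(r-s)(n-f)$. A Reed–Solomon code turns $v$ into $nr$ blocks $x[p,k]$ of $\lceil L/K\rceil$ bits, any $K$ of which determine $v$.

For Algorithm 2, $v$ is encoded into pieces $v[c]$, for $c\in\mathcal C$, any $m-g$ of which determine $v$. Each piece is encoded into blocks $x[p,c]$, for $p\in\mathcal P$, any $n-f$ of which determine $v[c]$. All these codes exist for large $L$.

In both algorithms, the *digest* $h$ lists the hashes of all blocks and pieces. A consumer buffers its input until FIRST messages from $f+1$ distinct producers carry the same digest, which it adopts. It then *accepts* only the following messages, and only if their contents match the digest:

- one FIRST from each producer, carrying that digest and the prescribed blocks;
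- a BLOCK from $p$ that answers a pending request and contains the next block of $p$;
- one RELAY from each consumer $c'$, containing $v[c']$.

Messages of each type have a fixed length. Consumers keep running after they consume.

```
Algorithm 1
producer p
01  upon produce(p,v): send FIRST(h, x[p,1..s]) to every consumer
02  upon GRANT(c) from TO: send c the next block of p in a BLOCK
consumer c
03  upon accepting FIRST from p: send SEEN(p) to TO; ask(p)
04  upon accepting BLOCK from p: ask(p)
05  ask(p): if c has made fewer than Q requests, and fewer
        than r-s for p, then send the request NEXT(p) to TO
06  once K blocks are accepted: decode v; consume(c,v)
observer TO
07  upon NEXT(p) from c: if fewer than Q requests of c were granted,
        and fewer than r-s of them for p, then send GRANT(c) to p
```

```
Algorithm 2
producer p
01  upon produce(p,v): send FIRST(h, x[p,c]) to each consumer c
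consumer c
02  upon accepting FIRST from p: send SEEN(p) to TO
03  once n-f blocks are accepted: decode v[c];
        send RELAY(v[c]) to every other consumer
04  once c holds m-g pieces: decode v; consume(c,v)
```

### 3.3 Predicates

We adapt the predicates of [3]. A consumer is *complete* if it has consumed $v$ and TO has granted $Q$ of its requests, where $Q=0$ in Algorithm 2. A *quorum* consists of at least $n-f$ producers and at least $m-g$ complete consumers, such that TO has received SEEN$(p)$ from each of these consumers for each of these producers $p$.

The predicate *hasProd* or *hasAck* holds for a player iff it belongs to some quorum. TO certifies its evidence whenever that evidence changes.

### 3.4 Correctness

Assume that non-Byzantine processes follow the algorithm. Since $n-f\ge f+1$, every non-Byzantine consumer eventually adopts a digest. That digest is correct, because one of its $f+1$ senders is non-Byzantine.

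**Lemma 1.** *In Algorithm 1, every non-Byzantine consumer makes exactly $Q$ requests and becomes complete.*

*Proof.* TO grants all requests of such a consumer. If it made fewer than $Q$, the first test in line 05 would never fail. It would then make $r-s$ requests for each of at least $n-f$ non-Byzantine producers, a contradiction.

Including the unrequested blocks, the consumer is therefore owed $ns+Q=K+fs$ distinct blocks. A Byzantine producer withholds $s$ of these if its FIRST is never accepted, and at most one otherwise. Hence at least $K$ blocks are accepted. ∎

**Lemma 2.** *In Algorithm 2, every non-Byzantine consumer becomes complete.*

*Proof.* Each such consumer accepts $n-f$ blocks and relays its piece. Each therefore obtains the pieces of all non-Byzantine consumers, of which there are at least $m-g$. ∎

**Theorem 3.** *Both algorithms solve NBART.*

*Proof.* Accepted data is correct and decoding happens once, so Lemmas 1 and 2 give Consumption. Every non-Byzantine consumer eventually reports every non-Byzantine producer. The non-Byzantine players thus eventually form a quorum, which gives Certification. ∎

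### 3.5 Complexity Analysis

In Algorithm 1, non-Byzantine producers send at most $K+fs$ blocks to each consumer, even a Byzantine one. Digests, headers and control messages take $O(r)$ bits. Hence
$$T\le\Big(1+\frac{s}{r}\,u\Big)mL+O(r).\tag{1}$$
We write $\ell=L/K+O(1)$ for the length of a BLOCK message.

Algorithm 2 sends $nm$ blocks and $m(m-1)$ pieces, so
$$T\le\frac{nmL}{(n-f)(m-g)}+\frac{m(m-1)L}{m-g}+O(1)=\frac{m+u}{m-g}\,mL+O(1).\tag{2}$$

## 4 Game Theoretic Analysis

### 4.1 Definitions

The *load* of a player is the number of bits it sends. Its *utility* is its reward minus its load. We consider three kinds of reward.

- With *fixed rewards*, as in [3], player $i$ receives $\beta_i$ if its predicate eventually holds, and nothing otherwise.
- With *piece rates*, in Algorithm 1, a producer whose predicate holds also receives $\ell$ for every GRANT addressed to it.
- A *bounded reward rule* is any function of what TO observes, including times, that is bounded for each $L$.

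For our algorithms, let $M_i$ be the largest load that player $i$ can incur by following the algorithm. We assume $\beta_i>M_i$. The *risk-averse utility* of a pure strategy of $i$ is the infimum of its utility over Byzantine sets excluding $i$, their behaviours, and message delays.

The utility of a coalition $G$ is the sum of its members' utilities, plus $\lambda$ times the number of bits they send to one another. Here $\lambda\in(0,1]$ is a fixed discount on internal traffic. Sybil identities on one machine have $\lambda=1$.

### 4.2 Solution Concept

A *link* is an unordered pair of players containing a consumer. A *schedule* $d$ gives each link an opening time $d_{ij}\in\mathbb N$. A message sent on that link at time $t$, in either direction, arrives at time $\max(t,d_{ij})+1$. All other messages take one time unit. Time is discrete, and simultaneous events are handled in a fixed order.

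Either endpoint can raise $d_{ij}$ by postponing its sending and reading on that link. We say that $d'$ is a *delay of $d$ by $G$* if $d'\ge d$ and the two differ only on links with an endpoint in $G$.

Let $b_i(d)$ and $U_G(d)$ denote load and utility in the fault-free execution under $d$, averaged over the seed and a uniformly random $v$.

**Definition 4.** *An algorithm is $\varepsilon$-procrastination-proof for $G$ if $U_G(d')\le U_G(d)+\varepsilon$ whenever $d'$ is a delay of $d$ by $G$. If no coalition is named, the condition is required for every single player.*

With fixed rewards, Certification ensures that everybody is paid under every schedule. The condition then reads
$$b_i(d')\ge b_i(d)-\varepsilon\quad\text{whenever $d'$ is a delay of $d$ by $i$.}\tag{3}$$

### 4.3 Incentives in the Two Algorithms

In the next two lemmas, $m\ge g+2$. One player uses an arbitrary pure strategy, and the other non-Byzantine processes follow either algorithm.

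**Lemma 5.** *For every strategy of a producer $p$, there is an execution in which $p$ is unpaid or has load at least $M_p$.*

*Proof.* Let $f$ other producers be silent. As $f+1\ge2$, no incorrect digest is adopted. If every consumer accepts all the blocks that $p$ could be required to send it, the load of $p$ is at least $M_p$.

Otherwise, some consumer $c$ never obtains $K$ blocks (Algorithm 1) or never reports $p$ (Algorithm 2). Let $g$ other consumers be Byzantine and omit only their SEEN messages. This does not change the view of $p$. Every quorum must now contain $c$, so no quorum contains $p$. ∎

**Lemma 6.** *For every strategy of a consumer $c$, there is an execution in which $c$ is unpaid or has load at least $M_c$.*

*Proof.* Take the execution with unit delays and no Byzantine processes. We may assume that $c$ is paid, so it has sent $Q$ requests. If its load is below $M_c$, one of two cases holds.

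*It never sends SEEN$(p)$, for some $p$.* Let $f$ producers other than $p$ be Byzantine and omit their messages to all consumers except $c$. The view of $c$ is unchanged. In particular, in Algorithm 2, the other consumers still relay their pieces at the same time. A quorum containing $c$ also contains another consumer, which reports only the $n-f$ remaining producers. The quorum would thus contain $p$, which is impossible.

*In Algorithm 2, it never relays its piece to some $c'$.* Let $g$ consumers other than $c$ and $c'$ be Byzantine and send messages only to $c$. Again the view of $c$ is unchanged. Now $c'$ holds at most $m-g-1$ pieces, and $g$ other consumers report nothing. No quorum exists. ∎

**Theorem 7.** *Let $m\ge g+2$. Both algorithms are Nash equilibria for risk-averse utilities under fixed rewards, and so is Algorithm 1 under piece rates. In particular, overhead $1$ is attained in equilibrium.*

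*Proof.* Under fixed rewards, following the algorithm guarantees $\beta_i-M_i>0$. By Lemmas 5 and 6, no strategy guarantees more.

Under piece rates, an obedient producer always obtains $\beta_p+m(r-s)\ell-M_p$. No producer is ever paid more than $\beta_p+m(r-s)\ell$, so the same argument applies.

For the last claim, take $s=1$ and $r=\lceil\sqrt L\rceil$ in (1). ∎

With fixed rewards, this last equilibrium depends on the promptness principle. Starting late leaves a producer's risk-averse utility unchanged. Yet if nobody fails, a sufficiently late producer sends just one block to each consumer.

**Proposition 8.**

1. *With fixed rewards, Algorithm 2, and Algorithm 1 with $s=r$, are $0$-procrastination-proof for every coalition.*
2. *With fixed rewards, Algorithm 1 is $m(r-s)\ell$-procrastination-proof.*
3. *With piece rates, Algorithm 1 is $0$-procrastination-proof.*

*Proof.* In the first case, every channel carries the same number of bits in all fault-free executions.

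In Algorithm 1, a consumer sends exactly $n$ reports and $Q$ requests in every fault-free execution. The load of a producer is a constant plus $\ell$ per grant, and it receives between $0$ and $m(r-s)$ grants. Piece rates refund precisely the variable part. ∎

### 4.4 Direct Transfers

From now on the algorithm is arbitrary, with $T$ finite. Let $\gamma=o(L)$ bound the bits sent by TO. For a direct algorithm, let $\gamma$ also include the bits sent between consumers. Put $L'=L-2-\gamma$.

We first choose opening times so far apart that consumers cannot wait for the next one.

**Lemma 9.** *There are times $0=t_0<t_1<\cdots$ with the following property. Consider a schedule that uses only these times, and say that a link has* level $a$ *if it opens at $t_a$. Suppose that a set of at most $f$ producers and at most $g$ consumers, excluding consumer $c$, meets every link of level above $a$. Then $c$ receives at least $L'$ bits in expectation on links of level at most $a$. For a direct algorithm, this holds counting only bits from producers.*

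*Proof.* Given $t_a$, consider all assignments of opening times in $\{0,\dots,t_a\}\cup\{\infty\}$ whose links of time $\infty$ are met by a set as in the statement. Each describes a legal execution in which the members of that set drop all messages on those links. So $c$ consumes $v$ at a finite time. There are finitely many assignments, consumers, values and seeds. Choose $t_{a+1}>t_a$ beyond all these times.

Before $t_{a+1}$, the execution under the given schedule agrees with the one in which links of level above $a$ never open. Hence $c$ consumes without using those links.

For a fixed seed, the string of messages that $c$ receives before consuming determines $v$. Fewer than $2^{L-j+1}$ strings have length at most $L-j$. The expected length is therefore at least $L-\sum_{j\ge1}2^{1-j}=L-2$. Subtracting $\gamma$ completes the proof. ∎

We call the set in this lemma a *cover*. Taking $a$ to be the highest level shows that every algorithm has overhead at least $1$.

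Next, consider maps $z:\mathcal P\to\{0,1,2\}$. Let $\mathcal A$ contain those that take the values $0,1,2$ exactly $n-f$, $1$ and $f-1$ times. Let $\mathcal B$ contain those that take them $n-f-1$, $1$ and $f$ times. The producer with value $1$ acts as a reserve, which completes the first $n-f$ when one early producer becomes late.

**Lemma 10.** *Suppose that numbers $w_p(z)$ satisfy:*

1. *$\sum_{p:\,z(p)=0}w_p(z)\ge W$ for $z\in\mathcal A$, and $\sum_{p:\,z(p)\le1}w_p(z)\ge W$ for $z\in\mathcal B$;*
2. *$w_p(z')\ge w_p(z)-\delta$ whenever $z'$ arises from $z\in\mathcal A$ by raising $z(p)$ from $0$ to $2$.*

*Then the average of $\sum_p w_p(z)$ over $z\in\mathcal B$ is at least $(1+u)W-f\delta$.*

*Proof.* Raising $z(p)$ is a bijection from the pairs $(z,p)$ with $z\in\mathcal A$ and $z(p)=0$ to the pairs $(z',p)$ with $z'\in\mathcal B$ and $z'(p)=2$. The average of $w_p$ over the former is at least $W/(n-f)$. Over the latter it is thus at least $W/(n-f)-\delta$.

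On average over $\mathcal B$, the $f$ producers with value $2$ therefore contribute at least $uW-f\delta$. The others contribute at least $W$. ∎

**Theorem 11.** *Every direct $\varepsilon$-procrastination-proof algorithm with fixed rewards satisfies*
$$T+f\varepsilon\ \ge\ \frac{n}{n-f}\,mL-o(L).$$
*For $\varepsilon=\theta mL/(n-f)$ with $0\le\theta\le1$, the optimal overhead of such algorithms is exactly $1+(1-\theta)u$.*

*Proof.* Let $d(z)$ give level $z(p)$ to all links of producer $p$, and level $0$ to links between consumers. Put $w_p(z)=b_p(d(z))$.

Apply Lemma 9 to each consumer, with the $f$ latest producers as the cover. Use $a=0$ for $z\in\mathcal A$ and $a=1$ for $z\in\mathcal B$. This gives condition 1 of Lemma 10 with $W=mL'$. Inequality (3) gives condition 2 with $\delta=\varepsilon$. Hence $T\ge(1+u)mL'-f\varepsilon$.

For the stated $\varepsilon$, the overhead is thus at least $1+(1-\theta)u$. To attain it, run Algorithm 1 with $r=\lceil\sqrt L\rceil$ and the least $s\ge1$ such that $m(r-s)\ell\le\varepsilon$. Then $s/r\to1-\theta$, and the claim follows from (1) and Proposition 8. ∎

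### 4.5 Transfers with Relays

An algorithm with relays can divide the work between producers and consumers differently under different schedules. We must therefore find schedules in which both groups waste bits at once.

We use Ramsey's theorem [14] in the following form. Given $n$ and a number of colours, there is a $D$ such that every colouring of the $n$-subsets of $\{1,\dots,D\}$ has an $(n+1)$-set whose $n$-subsets all share a colour.

Write $\omega_k=k/(m-k+1)$.

**Lemma 12.** *For every $\varepsilon$-procrastination-proof algorithm with fixed rewards, and every $\eta>0$, there are $X_k,Y_k\ge0$, for $0\le k\le g$, such that, with $Y_{-1}=0$,*
$$X_k+Y_k\ge mL',\tag{4}$$
$$T\ge(1+u)X_k+Y_k+\omega_kY_{k-1}-(f+g)\varepsilon-2f\eta.\tag{5}$$

*Proof.* **The schedules.** Take an injection $z:\mathcal P\to\{1,\dots,D\}$ and a set $S$ of at most $g$ consumers. Define $d(z,S)$ as follows.

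- A link $\{p,c\}$ has level $z(p)$ if $c\notin S$, and $D+z(p)$ if $c\in S$.
- A link between consumers has level $0$, $D+1$ or $2D+1$, according as none, one or both of its endpoints lie in $S$.

Raising $z(p)$ is a delay by $p$, and adding $c$ to $S$ is a delay by $c$.

Let $a$ be the $(n-f)$-th smallest value of $z$. Call *early* the producers with $z(p)\le a$ and the consumers outside $S$. Call all other players *late*.

For $c\notin S$, apply Lemma 9 at level $a$, with the late players as the cover. For $c\in S$, apply it at level $D+a$, with the late players other than $c$ as the cover. In both cases, the links of $c$ up to that level lead only to early players. Summing over $c$,
$$\sum_{i\text{ early}}b_i(d(z,S))\ge mL'.\tag{6}$$

**Order invariance.** For an $n$-set $I\subseteq\{1,\dots,D\}$ and a bijection $\pi:\mathcal P\to\{1,\dots,n\}$, let $z_{I,\pi}(p)$ be the $\pi(p)$-th smallest element of $I$. Colour $I$ by the list of integers
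$$\big\lfloor b_i(d(z_{I,\pi},S))/\eta\big\rfloor,$$
over all $i$, $\pi$ and $S$. Loads lie in $[0,T]$, so the number of colours is bounded independently of $D$.

Choose $D$ by Ramsey's theorem, and let $\{e_1<\dots<e_{n+1}\}$ be the resulting set. Fix one of its $n$-subsets $I$, and write $b_i(\pi,S)=b_i(d(z_{I,\pi},S))$.

Suppose that $\pi'$ moves $p$ from rank $j$ to rank $j'>j$ and preserves the order of the other producers. Place those others, in order, on the elements other than $e_j$ and $e_{j'+1}$. Placing $p$ on $e_j$ then realises $\pi$, and raising it to $e_{j'+1}$ realises $\pi'$. Both placements use an $n$-set with the colour of $I$. By (3),
$$b_p(\pi',S)\ge b_p(\pi,S)-\varepsilon-2\eta.\tag{7}$$

**Averaging.** Choose $\pi$ and a $k$-set $S$ uniformly and independently. Let $X_k$ and $Y_k$ be the expected total loads of the early producers and of the early consumers. Then (6) gives (4).

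For fixed ranks $j\le n-f<j'$, the move $\pi\mapsto\pi'$ is a bijection. Averaging (7) over $\pi$, $S$ and $j$ shows that the producer of rank $j'$ has expected load at least $X_k/(n-f)-\varepsilon-2\eta$. The late producers thus contribute at least $uX_k-f\varepsilon-2f\eta$.

For $k\ge1$, the map $(S,c)\mapsto(S\cup\{c\},c)$ is a bijection from pairs with $|S|=k-1$ and $c$ early to pairs with $|S|=k$ and $c$ late. By (3), a random late consumer has expected load at least $Y_{k-1}/(m-k+1)-\varepsilon$. The late consumers thus contribute at least $\omega_kY_{k-1}-k\varepsilon$.

Adding the early and late contributions gives (5). ∎

**Theorem 13.** *Let $\rho$ be the infimum of the overheads of $o(L)$-procrastination-proof algorithms with fixed rewards. Put*
$$\mu_k=\binom mk u^k,\qquad q=\frac{\sum_{k<g}\mu_k}{\sum_{k\le g}\mu_k}.$$
*Then*
$$1+uq\ \le\ \rho\ \le\ \min\Big\{1+u,\ \frac{m+u}{m-g}\Big\}.$$
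*Consequently, with an absolute implied constant,*
$$\rho=\frac1{1-\min\{f/n,\ g/m\}}\pm O(m^{-1/2}).$$

*Proof.* The upper bound follows from (1), (2) and Proposition 8.

For the lower bound, multiply (5) by $\mu_k$ and sum over $k$. Since $\mu_k\omega_k=u\mu_{k-1}$ for $k\geq1$,
$$\big(T+(f+g)\varepsilon+2f\eta\big)\sum_{k\le g}\mu_k\ \ge\ (1+u)\sum_{k<g}\mu_k(X_k+Y_k)+\mu_g(X_g+Y_g).$$
Use (4) and let $\eta\to0$. This yields $T\ge(1+uq)mL'-(f+g)\varepsilon$.

It remains to compare the bounds. Let $\psi(x)=\min\{u,x/(1-x)\}$ on $[0,1)$, so that the claimed main term is $1+\psi(g/m)$. The function $\psi$ is nondecreasing. It is also $4$-Lipschitz, being constant beyond $f/n<1/2$. The upper bound equals
$$1+\psi\Big(\frac{g+u}{m+u}\Big)\le1+\psi(g/m)+\frac4m.$$

Put $j=\lceil\sqrt m\rceil$. If $g<j$, then $\psi(g/m)\le4j/m$, and $\rho\ge1$ suffices.

Otherwise, let $\sigma=\min\{1,\omega_{g-j+1}/u\}$. As $\omega_k$ increases with $k$, we have $\mu_{g-i}\ge\sigma^i\mu_g$ for $0\le i\le j$. Therefore
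$$q\ \ge\ \frac{\sigma+\dots+\sigma^j}{1+\sigma+\dots+\sigma^j}\ \ge\ \frac{j}{j+1}\,\sigma,$$
and
$$uq\ \ge\ \frac{j}{j+1}\,\psi\Big(\frac{g-j+1}{m+1}\Big)\ \ge\ \psi(g/m)-\frac{4j}{m}-\frac1{j+1}.$$
Both error terms are $O(m^{-1/2})$. ∎

For example, when $n=3$, $f=1$, $m=100$ and $g=10$, the direct optimum is $1.5$, while $1.106<\rho<1.117$.

### 4.6 Collusion and Arbitrary Rewards

Piece rates escape Theorem 11 because producers become indifferent to their workload. A coalition is not indifferent, as it profits when work moves onto its discounted links. We now show that changing the reward rule cannot remove this problem.

The reason is that a group of consumers can rearrange the order of its producers by delaying all of them further. It can repeat this indefinitely, and bounded rewards cannot penalise every repetition appreciably.

**Theorem 14.** *Let $1\le y\le m-g$. Suppose that a direct algorithm with a bounded reward rule is $\varepsilon$-procrastination-proof for every coalition of at most one producer and at most $y$ consumers. Then*
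$$T\ \ge\ \big(m+(g+y)u\big)L-\frac{3f(g+1)\varepsilon}{\lambda}-o(L).$$

*Proof.* **The schedules.** Partition the consumers into a set $G_0$ of size $m-g-y$, a set $G_1$ of size $y$, and singletons $G_2,\dots,G_{g+1}$. Give level $0$ to the links of $G_0$ and to all links between consumers.

Fix an integer $J$. For each $j\ge1$, choose $k_j\in\{1,\dots,J\}$ and $z_j\in\mathcal B$, all uniformly and independently. For $c\in G_j$, give the link $\{p,c\}$ the level
$$3(jJ+k_j)+z_j(p).$$
All producer links of a group thus open before those of the next group.

Fix $j\ge1$ and the choices of the other groups, and put $G=G_j$. Write $d(k,z)$ for the schedule with $k_j=k$ and $z_j=z$, now allowing $z\in\mathcal A\cup\mathcal B$. Let $w_p(z)$ be the expected number of bits exchanged between $p$ and $G$ under $d(k,z)$, averaged over $k$. We check the conditions of Lemma 10.

**Condition 1.** Apply Lemma 9 to each $c\in G$, at level $3(jJ+k)$ for $z\in\mathcal A$ and one level higher for $z\in\mathcal B$. The cover consists of the $f$ latest producers under $z$ and the at most $g$ consumers of later groups. This gives $W=|G|L'$.

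**Condition 2.** Let $z'$ raise $z(p)$ from $0$ to $2$. For a coalition $H$, let $\Delta_H$ be the average over $k$ of $U_H(d(k,z'))-U_H(d(k,z))$. By the definition of coalition utility,
$$\lambda\big(w_p(z')-w_p(z)\big)=\Delta_{G\cup\{p\}}-\Delta_G-\Delta_{\{p\}}.$$
The change from $z$ to $z'$ is a delay by $G$, and it is also a delay by $p$. Hence $\Delta_G\le\varepsilon$ and $\Delta_{\{p\}}\le\varepsilon$.

Moreover, for $k<J$, the schedule $d(k+1,z)$ is a delay of $d(k,z')$ by $G\cup\{p\}$. So
$$U_{G\cup\{p\}}(d(k,z'))\ge U_{G\cup\{p\}}(d(k+1,z))-\varepsilon.$$
Let $R$ bound the absolute value of all coalition utilities. It does not depend on $J$. Summing over $k$ and telescoping gives $\Delta_{G\cup\{p\}}\ge-\varepsilon-2R/J$. Condition 2 therefore holds with $\delta=(3\varepsilon+2R/J)/\lambda$.

**Summing.** Apply Lemma 10 and average over the choices of the other groups. The expected traffic between $\mathcal P$ and $G_j$ is at least $(1+u)|G_j|L'-f\delta$, for each $j\ge1$. By Lemma 9, the traffic between $\mathcal P$ and $G_0$ is at least $|G_0|L'$.

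These sets of links are disjoint, so
$$T\ge\big(m+(g+y)u\big)L'-(g+1)f\delta.$$
Let $J\to\infty$. ∎

Take $\varepsilon=o(L)$. For $y=m-g$, the bound is $n/(n-f)$ and is attained by Algorithm 1 with $s=r$. For $y=m-g-1\ge1$, the largest number of colluding consumers admitted in [3], no bounded reward rule saves more than $uL+o(L)$ bits over that algorithm. This is less than one copy of the value in the entire transfer.

### 4.7 Discussion

The lower bound of Theorem 11 does not require players to know the schedule. Lemma 10 uses its second condition only on average. It is therefore enough that no producer gains more than $\varepsilon$ in expectation when $z$ is uniform on $\mathcal A$ and the producer knows only that $z(p)=0$.

That bound also holds with relays if Consumption tolerates the failure of all other consumers, as it does in [3]. In the proof, give level $2$ to the links between consumers and add the other consumers to each cover.

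The opening times in our lower bounds depend on the algorithm and may be large. We rely on the assumption of [3] that waiting is free. The coalitions of Theorem 14 pool their utilities, which the coalitions of [3] need not do. Against deviations other than delay, we have shown only that our algorithms are Nash equilibria, and we do not claim the cotolerance property of [3].

The exact value of $\rho$ for small $m$ remains open. So does the optimal overhead under arbitrary rewards, when coalitions have fewer than $m-g$ consumers or relays are allowed.
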